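\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\normf}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\title{A Randomized Tensor Singular Value Decomposition with Short Factors:\\ The Optimal Trade-off between Rank and Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

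\begin{document}
\maketitle

\begin{abstract}
The truncated tensor singular value decomposition (t-SVD) gives the best rank-$k$ approximation of a multichannel convolution. Its factors, however, are as long as the signal, even when the kernel has only $n_3$ frontal slices. We determine how long the factors need to be. Let $\kappa$ be the ratio of the norm of the tensor to its optimal rank-$k$ error. We show that with $jk+2$ or more samples, the approximation given by the randomized t-SVD of Zhang, Saibaba, Kilmer and Aeron is reproduced by factors of length $n_3\kappa^{2/(2j+1)}$, up to logarithms and a polynomial in the rank. We also show that, for $j<n_3$, no method using rank below $(j+1)k$ has a smaller exponent. Equivalently, for large $N/n_3$ the threshold rank for factors of length $N$ is asymptotically $k\log\kappa/\log(N/n_3)$. Rank $O(k\log\kappa)$ already suffices for length $O(n_3)$. The bounds need no singular value gap and do not depend on the first two dimensions of the tensor. The factors come from one sketch and one banded least squares problem.
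\end{abstract}

\section{Introduction}

A low-rank factorization is useful because its factors are cheaper to store and to apply than the object they replace. For matrices this is automatic once the rank is small. The truncated SVD supplies the most accurate factors, and the randomized SVD (r-SVD) supplies nearly as accurate ones at a lower cost~\cite{hmt}. The worst-case error of the r-SVD is now known sharply~\cite{ew}.

Kilmer and Martin~\cite{km} carried the SVD over to third-order tensors by means of the t-product, in which tubes multiply by circular convolution. Truncation of their t-SVD is optimal in the Frobenius norm. The products for which such a theorem holds have since been studied in detail and characterized~\cite{khan,mor,hk}. Zhang, Saibaba, Kilmer and Aeron~\cite{zska} proposed a randomized t-SVD (rt-SVD), and two-sided sketching methods followed~\cite{qy,msz}.

For tensors, small rank does not by itself make the factors small. Consider a tensor with $n_3$ frontal slices that represents an operator, such as a multichannel filter or a convolutional layer~\cite{sgl}. To apply it to signals of length $T\gg n_3$, one pads it with zero slices. The factors of the t-SVD and of the rt-SVD then generally occupy all $T$ slices. A local operator is replaced by two global ones, which may take more storage than the original. This leads to the question studied here: \emph{how many frontal slices must the factors have in order to retain the accuracy of the t-SVD?}

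The same difficulty is familiar in neighboring subjects. The dynamic principal components of a time series are filters of infinite length~\cite{brillinger}, and finite substitutes are fitted by alternating least squares~\cite{psy}. Eigenvalue decompositions of polynomial matrices generally have non-polynomial factors, which are approximated iteratively~\cite{mcwhirter,wpp}. Nearby matrix polynomials of lower rank are computed by locally convergent methods~\cite{ghl}. Decay estimates for spectral projectors justify truncation when there is a spectral gap~\cite{bbr}, but singular values often cross as the frequency varies. We know of no earlier result that determines, without a gap, the length needed for a relative error guarantee.

Our starting point is a feature of the Gaussian random tensor $\mc W$ of~\cite{zska}. It has a single nonzero frontal slice, a choice made there to save random numbers. As a result, the sketch $\mc A*\mc W$ is no longer than $\mc A$. (Kressner and Lam~\cite{kl} use the analogous property of a constant sketch for parameter-dependent matrices.) We keep this sketch as the left factor, without orthogonalizing it, and ask how short the right factor can be. The answer is governed by the oversampling.

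\paragraph{Contributions}
Let $\ell$ be the number of samples, let $\opt_k$ be the error of the truncated t-SVD under unlimited padding, and let $\kappa=\normf{\mc A}/\opt_k$.
\begin{itemize}
\item Each group of $k$ samples gains one order of convergence in the length. For $\ell\ge jk+2$, a right factor with $2N+1$ slices has error at most an explicit multiple of $\opt_k+(25n_3/N)^j\normf{\mc A}$ (Theorem~\ref{t:order}).
\item A further half order is available, and with it the full accuracy of the rt-SVD. It suffices to take
\begin{equation}\label{e:law}
N\approx n_3\,\kappa^{2/(2j+1)},
\end{equation}
up to logarithms and a polynomial in $\ell$ (Theorem~\ref{t:main}).
\item The exponent in~\eqref{e:law} is optimal among all factorizations of rank below $(j+1)k$, however they are computed (Theorem~\ref{t:lower}). The optimal exponent is therefore the staircase $2/3,\,2/5,\,2/7,\dots$, and the Gaussian sketch reaches each step within two samples of where any method could.
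\end{itemize}

Section~\ref{s:prelim} fixes the notation and the benchmark. Section~\ref{s:alg} gives the algorithm and its error bounds. Section~\ref{s:lower} gives the lower bound and the resulting laws for length and rank. Section~\ref{s:concl} lists what remains open. The proofs are in the appendices.

\section{Preliminaries}\label{s:prelim}

Script letters denote tensors and capital letters denote matrices. The Euclidean norm of a vector is $|v|$, and $[A]_k$ is a best rank-$k$ approximation of a matrix $A$. An integral without limits is the mean over $[-\pi,\pi]$, and convolution of periodic functions uses the same normalization. We write $\T_N$ for the trigonometric polynomials of degree at most $N$, with scalar, vector or matrix coefficients. The letter $C$ denotes absolute constants whose values may change from line to line.

\subsection{The r-SVD}

Let $A$ be a real matrix and let $W$ be a standard Gaussian matrix with $k+p$ columns, $p\ge2$. With $X=AW$, the proof of~\cite[Theorem 10.5]{hmt} gives
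\begin{equation}\label{e:hmt}
\E\normf{A-XX^\dagger A}^2\le\Big(1+\frac{k}{p-1}\Big)\normf{A-[A]_k}^2 .
\end{equation}
In the tensor setting $W$ is real while the Fourier slices are complex, so the rotation argument behind~\eqref{e:hmt} does not apply directly. We do not use~\eqref{e:hmt}. Appendix~\ref{a:sketch} provides a substitute, with a somewhat larger constant, that covers complex slices.

\subsection{Tensors}

A tensor $\mc A$ is a sequence of $n_1\times n_2$ frontal slices $A_t$, $t\in\mathbb Z$, finitely many of which are nonzero. The notation $\mc A\in\R^{n_1\times n_2\times n_3}$ means that the slices are real and vanish unless $0\le t<n_3$.

\begin{definition}[Symbol and product]
The symbol of $\mc A$ is $A(\theta)=\sum_tA_te^{\ii t\theta}$. The product $\mc X*\mc Y$ is the tensor with slices $\sum_sX_sY_{t-s}$. Its symbol is $X(\theta)Y(\theta)$.
\end{definition}

This is the t-product of~\cite{km} after enough zero slices have been added to prevent wrap-around. We identify a tensor with its symbol. By Parseval's identity,
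\[
\normf{\mc A}^2=\|A\|^2:=\int\normf{A(\theta)}^2\,d\theta .
\]

\begin{definition}[Rank and overhang]
An approximation $\mc B$ of $\mc A\in\R^{n_1\times n_2\times n_3}$ has rank at most $\ell$ if $\rank B(\theta)\le\ell$ for all $\theta$. It has overhang at most $N$ if $B_t=0$ unless $-N\le t<n_3+N$.
\end{definition}

A product of two short factors with inner dimension $\ell$ has rank at most $\ell$ and small overhang. A lower bound on the overhang therefore applies to every way of dividing the length between the factors.

\subsection{t-SVD}

When $\mc A$ is padded to $T$ slices, the truncated t-SVD replaces $A(\theta)$ by $[A(\theta)]_k$ at $T$ equally spaced frequencies~\cite{km}. As $T\to\infty$, its squared error converges to
\[
\opt_k(A)^2=\int\normf{A(\theta)-[A(\theta)]_k}^2\,d\theta .
\]
No approximation of rank $k$, of any length, has error below $\opt_k(A)$.

Following~\cite{zska}, a Gaussian random tensor $\mc W$ has a real standard Gaussian matrix $W$ as its slice $t=0$ and no other nonzero slice. The rt-SVD forms $X(\theta)=A(\theta)W$ and projects onto its range at each frequency. As in~\cite{zska}, we measure the error of this projection, before any final truncation. Under unlimited padding its square is
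\[
\err_\infty^2=\int\normf{A(\theta)-X(\theta)X(\theta)^\dagger A(\theta)}^2\,d\theta .
\]

\section{Randomized Tensor SVD with Short Factors}\label{s:alg}

Algorithm~\ref{alg} begins in the same way as the rt-SVD. It then replaces the projection by a least squares fit over tensors of prescribed length. Its output has rank at most $\ell$ and overhang at most $N$.

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$\mc A\in\R^{n_1\times n_2\times n_3}$, number of samples $\ell$, overhang $N$}
\Output{$\mc X\in\R^{n_1\times\ell\times n_3}$, and $\mc Y$ with slices $Y_{-N},\dots,Y_N\in\R^{\ell\times n_2}$}
Draw a Gaussian random tensor $\mc W$ with slice $W\in\R^{n_2\times\ell}$\;
Set $\mc X=\mc A*\mc W$, that is, $X_t=A_tW$\;
Choose $Y_{-N},\dots,Y_N$ to minimize $\normf{\mc A-\mc X*\mc Y}$.
\caption{rt-SVD with short factors}\label{alg}
\end{algorithm}

Write $\err_N=\normf{\mc A-\mc X*\mc Y}$ for the error of the output. Our first bound has explicit constants and holds for every $N$.

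\begin{theorem}\label{t:order}
Let $\mc A\in\R^{n_1\times n_2\times n_3}$, let $j,k,N\ge1$ be integers, and let $\ell=jk+p$ with $p\ge2$. Then
\[
\big(\E\err_N^2\big)^{1/2}\le\frac{\ell}{\max\{1,p-3\}}
\left(\opt_k(A)+\Big(\frac{25\,n_3}{N}\Big)^{j}\normf{\mc A}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:order}.\end{proof}

The reason behind Theorem~\ref{t:order} is local. On a frequency interval of width about $1/N$, the symbol is close to a polynomial of degree $j-1$. That polynomial is determined by $j$ values, each of which is nearly of rank $k$. Hence a single subspace of dimension $jk$ serves the whole interval, whether or not singular values cross there. The left factor is the same on every interval, so the local right factors can be averaged without raising the rank.

We record two consequences. Since $\err_\infty\le\err_N$, the choice $j=1$ and $N\to\infty$ gives
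\begin{equation}\label{e:inf}
\big(\E\err_\infty^2\big)^{1/2}\le\frac{\ell}{\max\{1,\ell-k-3\}}\,\opt_k(A),\qquad \ell\ge k+2 .
\end{equation}
Next, suppose that $\normf{\mc A}\le\kappa\opt_k(A)$ and $0<\epsilon<1$. The choice
\begin{equation}\label{e:short}
N=50\,n_3,\qquad j=\lceil\log_2(\kappa/\epsilon)\rceil,\qquad \ell\ge(1+1/\epsilon)(jk+3)
\end{equation}
gives root mean square error at most $(1+\epsilon)^2\opt_k(A)$. Logarithmic oversampling thus yields factors whose length is a fixed multiple of that of $\mc A$.

Theorem~\ref{t:order} loses in two ways. It needs $N\approx n_3\kappa^{1/j}$, which is not the right exponent. Its prefactor also depends on $\ell/(jk)$, whereas that of~\eqref{e:inf} depends on $\ell/k$. Our main theorem removes both losses.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Let $\mc A\in\R^{n_1\times n_2\times n_3}$ satisfy $\normf{\mc A}\le\kappa\opt_k(A)$, where $\kappa\ge1$. Let $j\ge1$ be an integer, $\ell\ge jk+2$ and $0<\epsilon\le1$. If
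\[
N\ \ge\ \frac{C\,\ell^9}{\epsilon}\,\log^4\!\Big(\frac{2\ell n_3\kappa}{\epsilon}\Big)\; n_3\,\kappa^{2/(2j+1)},
\]
then
\[
\E\err_N^2\ \le\ \E\err_\infty^2+\epsilon\,\opt_k(A)^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

By orthogonality, $\err_N^2-\err_\infty^2=\|XY-XX^\dagger A\|^2$. Theorem~\ref{t:main} therefore says that the short factorization is close to the rt-SVD approximation itself. Together with~\eqref{e:inf}, it gives mean square error $(1+O(k/\ell)+\epsilon)\opt_k(A)^2$ once $\ell\ge2k+6$.

The extra half order arises as follows. The ideal right factor is a rational function of the frequency, and it is hard to approximate only near its poles. The construction of Theorem~\ref{t:order} is needed only near those poles, on a set of measure about $n_3/N$. Its squared error $(n_3/N)^{2j}$ then contributes only $(n_3/N)^{2j+1}$. The poles depend on $W$, so the proof must also rule out a concentration of the error at them.

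\begin{remark}\label{r:higher}
Theorem~\ref{t:order} extends to tensors with $q$ convolution modes, each of length at most $n_3$. Take $\ell=j^qk+p$ and overhang $N$ in each mode, and multiply the term $(25n_3/N)^j$ by $q$. See the end of Appendix~\ref{a:order}.
\end{remark}

We turn to the cost, in exact arithmetic and for $\ell\le n_2$. The sketch and the coefficients of $X^HX$ and $X^HA$ take $O(n_1n_2n_3(\ell+\log n_3))$ operations with FFTs of length $2n_3$. The normal equations have order $(2N+1)\ell$ and bandwidth $n_3\ell$. Banded elimination solves them for all $n_2$ right-hand sides in $O(Nn_3\ell^2(n_3\ell+n_2))$ operations. The factors occupy $\ell\,(n_1n_3+(2N+1)n_2)$ numbers. None of these quantities depends on the length of the signals to which the operator is applied.

\section{Optimality Results}\label{s:lower}

\subsection{A lower bound for every method}

The obstruction is a symbol that has full rank at a few frequencies and is nearly of rank $k$ outside tiny neighborhoods of them. The t-SVD pays only for those neighborhoods. The error of a short approximation cannot be concentrated so tightly. Our example rests on the familiar fact that the resolvent of a Jordan block is nearly of rank one close to its eigenvalue; see~\cite{te} for background.

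\begin{theorem}\label{t:lower}
Let $1\le j<n_3$, $k\ge1$ and $\kappa^{2/(2j+1)}\ge8$. There is a real tensor $\mc A$ of size $(j+1)k\times(j+1)k\times n_3$ with $0<\normf{\mc A}\le\kappa\opt_k(A)$ and the following property. If $\mc B$ has rank at most $\ell<(j+1)k$ and overhang at most $N$, then
\[
\normf{\mc A-\mc B}^2\ \ge\ \frac{j+1-\ell/k}{32\,(j+1)^3}\cdot\frac{n_3\,\kappa^{2/(2j+1)}}{N+n_3}\cdot\opt_k(A)^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:lower}.\end{proof}

In particular, at any rank below $kn_3$, no length that is independent of $\kappa$ can guarantee a bounded relative error.

\subsection{The optimal length and the optimal rank}

Call $(\ell,N)$ \emph{$R$-accurate} for $(k,n_3,\kappa)$ if every real tensor with $n_3$ slices and $\normf{\mc A}\le\kappa\opt_k(A)$ has an approximation of rank at most $\ell$, overhang at most $N$ and error at most $R\opt_k(A)$.

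\begin{corollary}[Length at a given rank]\label{c:length}
Let $1\le j<n_3$, $jk+2\le\ell<(j+1)k$ and $R>\ell/\max\{1,\ell-k-3\}$. Let $N^*$ be the least $N$ for which $(\ell,N)$ is $R$-accurate. There are constants $c_1,c_2>0$, depending only on $\ell$ and $R$, such that for all $\kappa\ge1$,
\[
c_1\,n_3\,\kappa^{2/(2j+1)}\ \le\ N^*+n_3\ \le\ c_2\,n_3\,\kappa^{2/(2j+1)}\log^4(2n_3\kappa).
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{t:main} and~\eqref{e:inf}, with $\epsilon$ small in terms of $\ell$ and $R$. The lower bound is Theorem~\ref{t:lower} when $\kappa^{2/(2j+1)}\ge8$. Otherwise it holds for any $c_1\le1/8$.
\end{proof}

\begin{corollary}[Rank at a given length]\label{c:rank}
Put $\nu=\log\kappa/\log(N/n_3)$ and fix $0<\eta<1$. Let the parameters vary so that $\nu\to\infty$, $\nu<n_3$ and $\log\nu=o(\log(N/n_3))$.
\begin{enumerate}
\item If $\ell\ge(1+\eta)k\nu$, then Algorithm~\ref{alg} has root mean square error $O(1/\eta)\opt_k(A)$ whenever $\normf{\mc A}\le\kappa\opt_k(A)$.
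\item If $\ell\le(1-\eta)k\nu$, then for every fixed $R$ the pair $(\ell,N)$ eventually fails to be $R$-accurate.
\end{enumerate}
\end{corollary}
\begin{proof}
The assumptions force $N/n_3\to\infty$. For the first part, apply Theorem~\ref{t:order} with $j=\lceil\log\kappa/\log(N/(25n_3))\rceil=(1+o(1))\nu$. For the second, apply Theorem~\ref{t:lower} with $j=\lceil(1-\eta)\nu\rceil$. The resulting lower bound on the squared error ratio is $(N/n_3)^{\eta/(1-\eta)+o(1)}$, which tends to infinity.
\end{proof}

\section{Conclusion and Future Work}\label{s:concl}

In the matrix r-SVD, oversampling improves a constant in the error. In the rt-SVD it also controls how short the factors can be. We have found the exponent of this dependence and shown that a Gaussian tensor with one nonzero slice attains it, without any assumption on gaps.

Several questions remain. The factor $\ell^9$ and the logarithms in Theorem~\ref{t:main} were not optimized. Our exponents do not match when $\ell$ is congruent to $0$ or $1$ modulo $k$, because the upper bounds use two spare samples. This includes the case $\ell=k$. For $N=O(n_3)$ and large $n_3$, rank $O(k\log\kappa)$ suffices by~\eqref{e:short}, while Theorem~\ref{t:lower} forces only rank of order $k\log\kappa/\log\log\kappa$. Finally, we do not know the optimal trade-off for several convolution modes.

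\appendix

\section{Real sketches of complex matrices}\label{a:sketch}

Throughout the appendices, $r=\ell+1$, $d=n_3$, and $u$ is uniformly distributed on the unit sphere of $\R^r$. In Appendices~\ref{a:sketch} and~\ref{a:proofs}, $B(\theta)=\sum_{0\le t<d}B_te^{\ii t\theta}$ denotes a symbol with $r$ columns. Define
\begin{align*}
c_N(B,u)&=\min\{\|Bv\|^2:\ v\in\T_N,\ u^Tv(\theta)\equiv1\},\\
c_\infty(B,u)&=\int\min\{|B(\theta)v|^2:\ v\in\C^r,\ u^Tv=1\}\,d\theta .
\end{align*}
A leave-one-out argument reduces the error of the sketch to these quantities.

\begin{lemma}\label{l:reduce}
Let $G\in\R^{n_2\times r}$ be standard Gaussian and independent of $u$, and put $B=AG$. Then $\E\err_N^2=\E\,c_N(B,u)$ for $0\le N\le\infty$. Moreover,
\[
\E\|B\|^2=r\|A\|^2,\qquad \E\opt_k(B)^2\le r\opt_k(A)^2 .
\]
\end{lemma}

\begin{proof}
Since $\mc A$ and $\mc X$ are real, allowing complex slices in $\mc Y$ does not lower the minimum in Algorithm~\ref{alg}. Thus $\err_N^2$ is the sum of the squared distances from the columns of $A$ to the subspace $\{AWy:y\in\T_N\}$ of $L^2$. For $N=\infty$ the same holds with the subspace of functions that lie pointwise in the range of $A(\theta)W$.

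If $w$ is an independent standard Gaussian vector, this sum equals the expected squared distance from $Aw$ to the subspace. Hence
\[
\err_N^2=\E_w\,c_N(A[w,W],e_1),
\]
where $e_1$ is the first coordinate vector. Let $O$ be an orthogonal matrix with $Oe_1=u$. Then $c_N(AGO,e_1)=c_N(AG,u)$, and $GO$ has the law of $[w,W]$. This proves the first claim.

The other two claims follow from $\E\,GG^T=rI$ and $\rank([A(\theta)]_kG)\le k$.
\end{proof}

\begin{lemma}\label{l:sphere}
\begin{enumerate}
\item[(a)] If $\Pi$ is an orthogonal projector of rank $a$ on $\C^r$, then $\Prob\{|\Pi u|\le s\}\le2(2s\sqrt r)^a$ for all $s>0$.
\item[(b)] Let $S\succeq0$ be a Hermitian $r\times r$ matrix, and let $\Pi$ project onto eigenvectors for its $p+1$ smallest eigenvalues, where $p\ge2$. The vector $v=\Pi u/(u^T\Pi u)$ satisfies $u^Tv=1$, $\E|v|^2\le r$, and
\[
\E\,v^HSv\le\frac{r-2}{\max\{1,p-3\}^2}\,\tr(\Pi S).
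\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=g/|g|$ with $g$ standard Gaussian, so that $u$ is independent of $|g|$. Choose real orthonormal coordinates that diagonalize $(\Pi+\overline\Pi)/2$. Then
\[
Q:=g^T\Pi g=\sum_ia_ig_i^2,\qquad 0\le a_i\le1,\qquad \sum_ia_i=\rank\Pi .
\]

(a) Since $(\Pi+\overline\Pi)/2\succeq\Pi/2$, at least $a$ of the $a_i$ are $\ge1/2$. If $|\Pi u|\le s$ and $|g|^2\le2r$, the corresponding coordinates satisfy $|g_i|\le2s\sqrt r$. This has probability at most $(2s\sqrt r)^a$. The claim follows by independence, because $\Prob\{|g|^2\le2r\}\ge1/2$.

(b) The expectations $\E Q^{-1}$ and $\E Q^{-2}$ are convex in $(a_i)$. At the vertices of the constraint set, $Q$ is $\chi^2_{p+1}$. Therefore
\[
\E Q^{-1}\le\frac1{p-1},\qquad \E Q^{-2}\le\frac1{(p-1)(p-3)}\quad(p\ge4).
\]
For a function $\psi$ that is homogeneous of degree $-2$, we have $\E\psi(u)=(r-2)\E\psi(g)$. Thus
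\[
\E|v|^2=\E(u^T\Pi u)^{-1}\le\frac{r-2}{p-1}.
\]
Since $v^HSv\le\tr(\Pi S)|v|^2$, this settles the cases $p=2,3$.

For $p\ge4$, sign symmetry removes the off-diagonal terms, so
\[
\E\,v^HSv=(r-2)\sum_i(\Pi S\Pi)_{ii}\,\E[g_i^2Q^{-2}].
\]
As $Q^{-2}$ is nonincreasing in $g_i^2$, we have $\E[g_i^2Q^{-2}]\le\E Q^{-2}$. This completes the proof.
\end{proof}

\section{Proofs of Section~\ref{s:alg}}\label{a:proofs}

We use the following classical facts~\cite{dl,szego}.
\begin{itemize}
\item Bernstein's inequality: if $g\in\T_m$, then $\|g'\|\le m\|g\|$ in both $L^1$ and $L^\infty$.
\item If $g\in\T_m$ is nonnegative, then $\max g\le(2m+1)\int g$.
\item The Fej\'er kernel $\Phi_m$ has coefficients $(1-|t|/m)_+$, is nonnegative, and satisfies $\Phi_m(x)\ge4m/\pi^2$ for $|x|\le\pi/m$.
\item The Fej\'er--Riesz theorem: a positive $f\in\T_m$ equals $|o(e^{\ii\theta})|^2$ for a polynomial $o$ of degree at most $m$ with no zeros in the closed unit disc.
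\end{itemize}
The kernel in Lemma~\ref{l:kernel} is a generalized Jackson kernel~\cite{dl}. The mean square use of interpolation at Gauss nodes goes back to Erd\H os and Tur\'an~\cite{et}. Averaging local approximations is the idea of the partition of unity method~\cite{mb}.

\subsection{Local rank and Theorem~\ref{t:order}}\label{a:order}

\begin{lemma}\label{l:kernel}
For integers $j,M\ge1$ there is a nonnegative $K\in\T_M$ with
\[
\int K=1,\qquad \int x^{2j}K(x)\,dx\le\Big(\frac{9(j+1)}{M}\Big)^{2j},\qquad \int K^2\ge\frac{M}{11(j+1)} .
\]
\end{lemma}

\begin{proof}
Let $a=\lfloor M/(j+1)\rfloor+1$ and $b(x)=\sin(ax/2)/(a\sin(x/2))$. Let $K$ be the multiple of $b^{2j+2}$ with mean one. Its degree is $(j+1)(a-1)\le M$.

On $[-\pi,\pi]$ we have $|b(x)|\le\min\{1,\pi/(a|x|)\}$, and $b(x)\ge2/\pi$ for $|x|\le\pi/a$. Hence
\[
\int x^{2j}K\le\frac{\frac43(\pi/a)^{2j+1}}{(\pi/a)(2/\pi)^{2j+2}}
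=\frac{\pi^2}{3}\Big(\frac{\pi^2}{2a}\Big)^{2j}\le\Big(\frac9a\Big)^{2j}.
\]
Since $a\ge M/(j+1)$, this is the moment bound. By Markov's inequality, at least $3/4$ of the mass of $K$ lies in $|x|\le18(j+1)/M$. The Cauchy--Schwarz inequality on that set gives $\int K^2\ge\pi M/(32(j+1))$.
\end{proof}

Define the local Gram matrix and its rank-$jk$ error by
\begin{equation}\label{e:S}
S(\phi)=\int K(x)\,B(\phi+x)^HB(\phi+x)\,dx,\qquad
\delta(\phi)^2=\sum_{i>jk}\lambda_i(S(\phi)),
\end{equation}
with the eigenvalues in decreasing order. Note that $S\in\T_d$.

\begin{lemma}\label{l:local}
We have $\delta\le\delta_1+\delta_2$ for nonnegative functions $\delta_1,\delta_2$ such that
\[
\int\delta_1^2=\opt_k(B)^2,\qquad \delta_2^2\in\T_d,\qquad \int\delta_2^2\le\Big(\frac{25d}{M}\Big)^{2j}\|B\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\pi_j$ be the monic orthogonal polynomial of degree $j$ for the weight $K$ on $[-\pi,\pi]$. Let $x_1,\dots,x_j$ be its zeros and $l_1,\dots,l_j$ the associated Lagrange polynomials. Gauss quadrature is exact in degree $2j-1$. Hence the $l_i$ are orthogonal in $L^2(K)$, and the numbers $\omega_i=\int l_i^2K$ sum to one.

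Let $\rho_t(x)=e^{\ii tx}-\sum_il_i(x)e^{\ii tx_i}$. The Hermite--Genocchi formula gives $|\rho_t(x)|\le t^j|\pi_j(x)|/j!$. Among monic polynomials of degree $j$, $\pi_j$ has the least norm, so $\int\pi_j^2K\le\int x^{2j}K$. Using $(j+1)^j/j!\le e^j$, we get
\begin{equation}\label{e:rho}
\|\rho_t\|_{L^2(K)}\le(9ed/M)^j\le(25d/M)^j,\qquad 0\le t<d .
\end{equation}

The map $y\mapsto B(\phi+\cdot)y$ from $\C^r$ to $L^2(K;\C^{n_1})$ has Gram matrix $S(\phi)$. So $\delta(\phi)$ is its Hilbert--Schmidt distance from the maps of rank at most $jk$. With $E(\theta)=B(\theta)-[B(\theta)]_k$, write
\[
B(\phi+x)=\sum_il_i(x)[B(\phi+x_i)]_k+\sum_il_i(x)E(\phi+x_i)+\sum_tB_te^{\ii t\phi}\rho_t(x).
\]
The first sum defines a map of rank at most $jk$. Let $\delta_1(\phi)$ and $\delta_2(\phi)$ be the Hilbert--Schmidt norms of the other two.

By orthogonality, $\delta_1(\phi)^2=\sum_i\omega_i\normf{E(\phi+x_i)}^2$, whose mean is $\opt_k(B)^2$. Expanding the square shows that $\delta_2^2\in\T_d$ and that its mean is $\sum_t\normf{B_t}^2\|\rho_t\|_{L^2(K)}^2$. Now apply~\eqref{e:rho}.
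\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:order}]
Fix $B$ and take $M=N$. Since $r-jk=p+1$, Lemma~\ref{l:sphere}(b) applies to $S(\phi)$. Let $v_\phi$ be the resulting vector, with the projectors chosen measurably in $\phi$. Almost surely $v_\phi$ is integrable in $\phi$, because $\E|v_\phi|^2\le r$.

The function $v(\theta)=\int K(\theta-\phi)v_\phi\,d\phi$ belongs to $\T_N$ and satisfies $u^Tv\equiv1$. By Jensen's inequality,
\[
\|Bv\|^2\le\iint K(\theta-\phi)|B(\theta)v_\phi|^2\,d\theta\,d\phi=\int v_\phi^HS(\phi)v_\phi\,d\phi .
\]
Lemmas~\ref{l:sphere}(b) and~\ref{l:local} give
\[
\E_u\,c_N(B,u)\le\frac{r-2}{\max\{1,p-3\}^2}\Big(\opt_k(B)+(25d/N)^j\|B\|\Big)^2 .
\]
Now put $B=AG$ and average over $G$. The theorem follows from Lemma~\ref{l:reduce}, Minkowski's inequality and $r(r-2)<\ell^2$.
\end{proof}

For Remark~\ref{r:higher}, use the product of $q$ copies of $K$ and the product Gauss rule, which has $j^q$ nodes. Each one-dimensional interpolant of $e^{\ii tx}$ has norm one in $L^2(K)$. A telescoping sum therefore gives~\eqref{e:rho} with an extra factor $q$. The rest of the proof is unchanged.

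\subsection{The extra half order and Theorem~\ref{t:main}}\label{a:main}

The next lemma bounds the residual of a local construction pointwise by two weights. The first may vary on the fine scale $1/M$, but it has small mean. The second may be larger, but it varies only on the coarse scale $1/d$.

\begin{lemma}\label{l:weights}
Let $r\ge jk+3$, $\kappa\ge1$, $\opt_k(B)\le1$ and $\|B\|\le\kappa$. Put
\[
\vartheta=\kappa^{2/(2j+1)},\qquad M=\lceil25d\vartheta\rceil,\qquad L_0=\log(2d\kappa).
\]
For almost every $u$ there are $v_1\in\T_{2M}$ and nonnegative $w_1\in\T_M$, $w_2\in\T_d$ such that $u^Tv_1\equiv1$ and $|Bv_1|^2\le w_1+w_2$ at every frequency. They satisfy
\[
\E_u\!\int w_1\le Cr^2,\qquad \E_u\!\int w_2\le Cr^6L_0^2\,\vartheta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:local}, $\int\delta_1^2\le1$ and $\int\delta_2^2\le\vartheta^{-2j}\kappa^2=\vartheta$. Divide the circle into $2d$ arcs $J$ of length $\pi/d$, and set
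\[
\lambda_J=1+4\max_J\delta_2^2,\qquad E_J=\{\phi\in J:\ \delta(\phi)^2\le\lambda_J\}.
\]
The maximum of a function on $J$ is at most its average on $J$ plus its variation on $J$. Bernstein's inequality in $L^1$ therefore gives
\begin{equation}\label{e:lambda}
\frac1{2d}\sum_J\lambda_J\le1+4(1+\pi)\int\delta_2^2\le C\vartheta .
\end{equation}
We now choose vectors $v_\phi$ with $u^Tv_\phi=1$ and estimate $\gamma(\phi)=v_\phi^HS(\phi)v_\phi$.

\emph{Step 1: frequencies outside the sets $E_J$.} Here $\delta>2\delta_2$, and hence $\delta\le2\delta_1$. Take $v_\phi$ from Lemma~\ref{l:sphere}(b), with $p+1=r-jk$. Let $\gamma_1$ equal $\gamma$ at these frequencies and zero elsewhere. Then $\E_u\int\gamma_1\le4r$.

\emph{Step 2: frequencies in $E_J$.} Assume that $E_J$ is nonempty and write $\lambda=\lambda_J\ge1$. We have $\|S(\phi)\|_2\le\max_\theta\normf{B(\theta)}^2\le d\kappa^2$. Let $\widetilde S$ be the Taylor polynomial of $S$ of degree $m$ at the midpoint of $J$. It is Hermitian, and Bernstein's inequality shows that on $J$
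\[
\|S-\widetilde S\|_2\le d\kappa^2\,\frac{(\pi/2)^{m+1}}{(m+1)!}\le1
\]
for some $m$ with $1\le m\le CL_0$. For $\phi\in J$, define
\[
H(\phi)=\lambda\big(2\lambda I+\widetilde S(\phi)\big)^{-1}.
\]
Since $\lambda I+S\preceq2\lambda I+\widetilde S\preceq3\lambda I+S$, we have
\[
(3+d\kappa^2)^{-1}I\preceq H(\phi)\preceq I .
\]
For $\phi\in E_J$, at least $r-jk\ge3$ eigenvalues of $S(\phi)$ are at most $\lambda$. Thus $H(\phi)$ has at least three eigenvalues $\ge1/4$.

For $\phi\in E_J$ take $v_\phi=H(\phi)u/(u^TH(\phi)u)$. As $S\preceq\lambda H^{-1}$,
\[
\gamma(\phi)\le\lambda\,\xi_J,\qquad\text{where}\quad
\xi_J=\sup_{\phi\in E_J}\frac1{u^TH(\phi)u}\le3+d\kappa^2 .
\]

\emph{Step 3: the supremum $\xi_J$.} The real and imaginary parts of the entries of $H$ are rational functions of $\phi$ of degree at most $rm$, with values in $[-1,1]$. A nonconstant one takes each value at most $rm$ times, so its total variation on $J$ is at most $2rm$. The curve $\phi\mapsto H(\phi)$ therefore has length at most $4r^3m$ in the spectral norm.

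Let $0<s\le1$. By the length bound, $\{H(\phi):\phi\in E_J\}$ contains an $s$-net with at most $5r^3m/s$ elements. Suppose that $\xi_J>s^{-2}$. Since $|Hu|^2\le u^THu$, some element $H$ of the net has $|Hu|\le2s$. Then $|\Pi u|\le8s$, where $\Pi$ projects onto three leading eigenvectors of that $H$. Lemma~\ref{l:sphere}(a) and a union bound give
\[
\Prob\{\xi_J>s^{-2}\}\le\frac{5r^3m}{s}\cdot2\,(16s\sqrt r)^3\le Cr^5m\,s^2 .
\]
Integrating this tail up to the deterministic bound on $\xi_J$ yields
\begin{equation}\label{e:xi}
\E_u\,\xi_J\le1+Cr^5m\log(3+d\kappa^2)\le Cr^5L_0^2 .
\end{equation}
Let $\gamma_2$ be the step function equal to $\lambda_J\xi_J$ on $J$, with $\xi_J=0$ if $E_J$ is empty. Then $\gamma\le\gamma_1+\gamma_2$. By~\eqref{e:lambda} and~\eqref{e:xi}, $\E_u\int\gamma_2\le Cr^5L_0^2\vartheta$.

\emph{Step 4: averaging.} Put $c=\int K^2$ and
\[
v_1(\theta)=\frac1c\int K(\theta-\phi)^2\,v_\phi\,d\phi .
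\]
Then $v_1\in\T_{2M}$ and $u^Tv_1\equiv1$. For fixed $\phi$, the function $x\mapsto K(x)|B(\phi+x)v_\phi|^2$ is a nonnegative element of $\T_{2M}$ with mean $\gamma(\phi)$. It is therefore bounded by $5M\gamma(\phi)$. Jensen's inequality and Lemma~\ref{l:kernel} give
\[
|B(\theta)v_1(\theta)|^2\le\frac{5M}{c}\,(K*\gamma)(\theta)\le55(j+1)\,(K*\gamma)(\theta).
\]
Since $\gamma_2$ is nonnegative and constant on arcs of length $\pi/d$, the lower bound for the Fej\'er kernel gives $\gamma_2\le5\,\Phi_d*\gamma_2$. As $j+1\le r$, the lemma holds with
\[
w_1=55(j+1)\,K*\gamma_1,\qquad w_2=275(j+1)\,K*\Phi_d*\gamma_2 . \qedhere
\]
\end{proof}

The second ingredient is a cutoff that cancels a given denominator. Against a weight of degree $m$, it loses a fraction that grows only linearly in $m$. The estimate holds for all weights at once, so it applies when the weight and the denominator are dependent.

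\begin{lemma}\label{l:cutoff}
Let $f\in\T_D$ satisfy $1\le f\le e^\Gamma$, and let $h>0$. There is a function $\chi$ with $0<\chi\le1$ such that:
\begin{enumerate}
\item[(a)] for every $m\ge1$ and every nonnegative $w\in\T_m$,
\[
\int(1-\chi)w\le h\,(D+m\Gamma)\int w;
\]
\item[(b)] for every $n\ge0$ there is $q_n\in\T_n$ with $\max|\chi/f-q_n|\le2e^{-hn}/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $o$ be the Fej\'er--Riesz factor of $f$. By the minimum modulus principle, $|o|\ge1$ in the closed disc. Put $\varrho=e^{-h}$ and
\[
\chi(\theta)=\varrho^D\,\frac{|o(e^{\ii\theta})|^2}{|o(\varrho e^{\ii\theta})|^2}.
\]
If $\zeta$ is a zero of $o$ and $|z|=1$, then
\[
|\varrho z-\zeta|^2-\varrho|z-\zeta|^2=(1-\varrho)(|\zeta|^2-\varrho)\ge0 .
\]
Taking the product over the zeros shows that $\chi\le1$.

(a) Let $P_h$ be the Poisson operator, with Fourier multiplier $e^{-h|t|}$. Since $\log|o|^2$ is harmonic in the disc,
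\[
1-\chi\le-\log\chi=hD+(P_h-I)\log f .
\]
On $\T_m$, the operator $\Lambda$ with multiplier $|t|$ acts as $\Lambda w=m(w-\Phi_m*w)$. Hence $\|\Lambda w\|_{L^1}\le2m\int w$. Each $P_s$ is a contraction on $L^1$, and $(P_h-I)w=-\int_0^hP_s\Lambda w\,ds$. So $\|(P_h-I)w\|_{L^1}\le2hm\int w$. The operator $P_h-I$ is self-adjoint and annihilates constants. Therefore
\[
\int w\,(P_h-I)\log f=\int\Big(\log f-\frac\Gamma2\Big)(P_h-I)w\le hm\Gamma\int w .
\]

(b) Write $1/o(z)=\sum_{s\ge0}a_sz^s$. Then $\sum_s|a_s|^2\le1$. For $t\ge0$, the $t$-th Fourier coefficient of the real function $\chi/f$ is $\varrho^D\sum_sa_{s+t}\overline{a_s}\,\varrho^{2s+t}$. Its modulus is at most $e^{-ht}$. Take $q_n$ to be the $n$-th partial sum of the Fourier series.
\end{proof}

We can now prove the counterpart of Theorem~\ref{t:main} for a fixed symbol $B$.

\begin{lemma}\label{l:fixed}
Under the assumptions of Lemma~\ref{l:weights}, let $0<\eta\le1$ and $L=\log(2rd\kappa/\eta)$. If $N\ge Cr^8L^4d\vartheta/\eta$, then
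\[
\E_u\,c_N(B,u)\le\E_u\,c_\infty(B,u)+\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a rational solution.} For $\mu>0$, let $v_\mu(\theta)$ minimize $|B(\theta)v|^2+\mu|v|^2$ subject to $u^Tv=1$. With $\Sigma=I+B^HB/\mu$,
\[
v_\mu=\frac{\adj(\Sigma)\,u}{f},\qquad f=u^T\adj(\Sigma)\,u .
\]
The numerator and the denominator both lie in $\T_{rd}$. Also $1\le f\le e^\Gamma$, where $\Gamma=r\log(1+d\kappa^2/\mu)$. Comparison with the feasible vector $u$, which has the least norm, gives $|Bv_\mu|\le|Bu|\le\normf{B(\theta)}$.

Fix $\theta$. Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $B(\theta)^HB(\theta)$, and let $u_1,\dots,u_r$ be the coordinates of $u$ in a corresponding orthonormal eigenbasis. The regularized minimum is
\[
m_\mu=\Big(\sum_i\frac{|u_i|^2}{\lambda_i+\mu}\Big)^{-1}.
\]
As $\mu\downarrow0$ it decreases to the unregularized minimum $m_0$. Its derivative satisfies
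\[
\frac{dm_\mu}{d\mu}=m_\mu^2\sum_i\frac{|u_i|^2}{(\lambda_i+\mu)^2}\le\frac{m_\mu}{\lambda_r+\mu}\le\frac1{|u_r|^2}.
\]
Consequently
\[
|Bv_\mu|^2-m_0\le\min\big\{\normf{B(\theta)}^2,\ \mu/|u_r|^2\big\}.
\]
Lemma~\ref{l:sphere}(a) gives $\Prob\{|u_r|\le s\}\le4s\sqrt r$. So the right side has expectation at most $8\sqrt{r\mu}\,\normf{B(\theta)}$. Choose $\mu=\eta^2/(576\,r\kappa^2)$ and integrate over $\theta$. This gives
\begin{equation}\label{e:ridge}
\E_u\|Bv_\mu\|^2\le\E_u\,c_\infty(B,u)+\eta/3,\qquad \Gamma\le CrL .
\end{equation}

\emph{Step 2: switching near the poles.} Take $v_1,w_1,w_2$ from Lemma~\ref{l:weights}. Take $\chi$ from Lemma~\ref{l:cutoff}, applied to $f$ with $D=rd$. Set
\[
v=\chi\,v_\mu+(1-\chi)\,v_1 .
\]
By convexity, $|Bv|^2\le|Bv_\mu|^2+(1-\chi)(w_1+w_2)$. For each $u$, apply Lemma~\ref{l:cutoff}(a) with $m=M\le26d\vartheta$ to $w_1$ and with $m=d$ to $w_2$. Taking expectations,
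\begin{align*}
\E_u\!\int(1-\chi)(w_1+w_2)
&\le h(rd+M\Gamma)\,Cr^2+h(rd+d\Gamma)\,Cr^6L^2\vartheta\\
&\le C_1\,h\,r^7L^3d\vartheta,
\end{align*}
with an absolute constant $C_1\ge1$. Choose $h=\eta/(3C_1r^7L^3d\vartheta)$. Together with~\eqref{e:ridge}, this gives
\begin{equation}\label{e:mix}
\E_u\|Bv\|^2\le\E_u\,c_\infty(B,u)+2\eta/3\le2\kappa^2 .
\end{equation}

\emph{Step 3: truncation.} With $q_n$ from Lemma~\ref{l:cutoff}(b), define
\[
\widetilde v=v_1+q_n\big(\adj(\Sigma)\,u-fv_1\big).
\]
Then $\widetilde v\in\T_{n+rd+2M}$, and the constraint $u^T\widetilde v\equiv1$ holds exactly. Moreover,
\[
\widetilde v-v=(q_n-\chi/f)\,f\,(v_\mu-v_1).
\]
We have $\|Bv_\mu\|\le\kappa$, $\E_u\|Bv_1\|^2\le Cr^6L^2\vartheta$ and $\log(1/h)\le CL$. Hence
\[
\big(\E_u\|B(\widetilde v-v)\|^2\big)^{1/2}
\le\frac2h\,e^{\Gamma-hn}\big(\kappa+Cr^3L\sqrt\vartheta\big)\le e^{CrL-hn}.
\]
This is at most $\eta/(12\kappa)$ for some $n\le CrL/h$. By~\eqref{e:mix} and the triangle inequality,
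\[
\E_u\|B\widetilde v\|^2\le\E_u\|Bv\|^2+\eta/3\le\E_u\,c_\infty(B,u)+\eta .
\]
Finally, $n+rd+2M\le Cr^8L^4d\vartheta/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $B=AG$ as in Lemma~\ref{l:reduce}, and note that $r=\ell+1\ge jk+3$. Put
\[
\tau^2=\opt_k(B)^2+\|B\|^2/\kappa^2 .
\]
If $\tau>0$, then $B/\tau$ satisfies the assumptions of Lemma~\ref{l:fixed}. Apply that lemma with $\eta=\epsilon/(2r)$. Its condition on $N$ follows from the one in the theorem. We obtain
\[
\E_u\,c_N(B,u)\le\E_u\,c_\infty(B,u)+\frac{\epsilon\tau^2}{2r},
\]
which also holds when $\tau=0$. By Lemma~\ref{l:reduce} and the hypothesis on $\mc A$, we have $\E\tau^2\le2r\opt_k(A)^2$. Averaging over $G$ and using Lemma~\ref{l:reduce} once more completes the proof.
\end{proof}

\section{Proofs of Section~\ref{s:lower}}\label{a:lower}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $Z$ be the nilpotent Jordan block of order $j+1$, and put
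\[
F(x)=(I-xZ)^{-1}=\sum_{i=0}^jx^iZ^i .
\]
Set $\alpha=\kappa^{2/(2j+1)}/8\ge1$ and $s=\lfloor(n_3-1)/j\rfloor$. Then $n_3/(2j)\le s\le n_3$. Define
\[
A(\theta)=F\big(\alpha(e^{\ii s\theta}-1)\big)\otimes I_k .
\]
This symbol has real coefficients and degree $js<n_3$.

\emph{The t-SVD error.} Let $\psi(x)=\normf{F(x)-[F(x)]_1}^2$. The squared rank-$k$ error of $F(x)\otimes I_k$ is $k\psi(x)$.

For $|x|\le1$, the entries of $F(x)$ have modulus at most one and $\|F(x)^{-1}\|_2\le2$. Hence
\[
j/4\le\psi(x)\le(j+1)^2 .
\]
For $|x|\ge1$, the matrix $F(x)$ is the upper triangle of the rank-one matrix $(x^{b-a})_{a,b}$. The omitted entries have modulus at most $1/|x|$, so $\psi(x)\le(j+1)^2/|x|^2$.

The variable $e^{\ii s\theta}$ is uniformly distributed on the circle, and $2|\theta|/\pi\le|e^{\ii\theta}-1|\le|\theta|$ on $[-\pi,\pi]$. It follows that
\begin{equation}\label{e:optex}
\frac{kj}{4\pi\alpha}\le\opt_k(A)^2\le\frac{k(j+1)^2}{\pi}\int_0^\infty\min\Big\{1,\frac{\pi^2}{4\alpha^2\theta^2}\Big\}\,d\theta=\frac{k(j+1)^2}{\alpha}.
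\end{equation}
Also $\|A\|^2\le k(j+1)^2(2\alpha)^{2j}$. Therefore
\[
\frac{\|A\|^2}{\opt_k(A)^2}\le4\pi(j+1)(2\alpha)^{2j+1}\le(8\alpha)^{2j+1}=\kappa^2 .
\]

\emph{The error of a short approximation.} Let $\mc B$ have rank at most $\ell$ and overhang at most $N$, and put $\mc E=\mc A-\mc B$. At the $s$ frequencies $\theta_a=2\pi a/s$, $0\le a<s$, the matrix $A(\theta_a)$ is the identity of order $(j+1)k$. By the Eckart--Young theorem,
\[
\normf{E(\theta_a)}^2\ge(j+1)k-\ell .
\]
The nonzero slices of $\mc E$ lie among $2N+n_3$ consecutive indices. The discrete Parseval identity and the Cauchy--Schwarz inequality give
\[
\sum_{a=0}^{s-1}\normf{E(\theta_a)}^2
=s\sum_{b=0}^{s-1}\Big\|\sum_{t\equiv b\ (\mathrm{mod}\ s)}E_t\Big\|_{\rm F}^2
\le s\Big\lceil\frac{2N+n_3}{s}\Big\rceil\normf{\mc E}^2
\le2(N+n_3)\normf{\mc E}^2 .
\]
Combining the last two displays with the upper bound in~\eqref{e:optex},
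\[
\frac{\normf{\mc E}^2}{\opt_k(A)^2}
\ge\frac{(j+1-\ell/k)\,s\,\alpha}{2(j+1)^2(N+n_3)}
\ge\frac{j+1-\ell/k}{32\,(j+1)^3}\cdot\frac{n_3\,\kappa^{2/(2j+1)}}{N+n_3}. \qedhere
\]
\end{proof}

\end{document}
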